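# Randomized Causal Graph Discovery without Chordality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Hu, Li and Vetta [1] that a causal graph on $n$ variables can be recovered with $O(\log\log n)$ randomized experiments in expectation. Their proof works with the maximal cliques of the essential graph, and it rests on the structure theory of essential graphs and of chordal graphs. We need neither theory. An argument on three vertices shows that, after one random experiment, a vertex has $k$ or more unoriented incoming edges with probability at most $2^{-k}$. Greedy colouring then gives a bound of $\lceil\log\log n\rceil+3$ experiments.

We also prove, from the definitions, the refinement in terms of the largest undirected clique and the matching lower bound. The upper and lower bounds agree up to an additive constant.

## 1 Introduction

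Suppose the causal relations among $n$ random variables are described by an unknown directed acyclic graph $G=(V,A)$. Passive observation reveals the edges of $G$, but only some of their directions. The edges whose directions remain in doubt form an undirected graph $\mathcal U$. To orient them, a designer performs experiments. An experiment intervenes on a set $S\subseteq V$ and reveals the direction of each edge between $S$ and $V\setminus S$. How many experiments does the designer need?

For a deterministic designer, Eberhardt, Glymour and Scheines [2] showed that the worst-case answer is logarithmic in $n$. Hauser and Bühlmann [3], settling a conjecture of Eberhardt, refined this to $\lceil\log\omega(\mathcal U)\rceil$, where $\omega$ denotes the clique number. (All logarithms are to base two.) Hu, Li and Vetta [1] then found that a randomized designer needs only $O(\log\log n)$ experiments in expectation, and that this order is optimal. Shanmugam et al. [4] extended their method to experiments of bounded size on complete graphs.

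The only proof of the randomized upper bound for general graphs that we know is the original one. It treats a single clique first, using an estimate for the longest run in a sequence of coin tosses. To pass to general graphs it calls on four structural results:

1. The graph $\mathcal U$ is chordal, by the characterization of essential graphs due to Andersson et al. [5].
2. A chordal graph has at most $n$ maximal cliques.
3. The edges left unoriented after an experiment again form a chordal graph (see [6]).
4. Chordal graphs are perfect.

Finally, a restart argument deals with the event that some run is too long.

### 1.1 Our Results

We prove the main theorem of [1] (Theorem 3.2, Corollary 3.3 and Lemma 3.4 there) in the following explicit form.

**Theorem 1.1.** *Let $n\ge 2$.*

*(a) There is a randomized design that recovers every causal graph on $n$ vertices, and whose expected number of experiments is at most*
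$$\min\big[\,\lceil\log\log n\rceil+3,\ \lceil\log\omega(\mathcal U)\rceil\,\big].$$

*(b) Let $2\le\omega\le n$ and $\mu=\min[\log\log n,\log\omega]$. For every randomized design there is a disjoint union of cliques, with $n$ vertices and $\omega(\mathcal U)=\omega$, on which the expected number of experiments is at least $\max[1,\mu-4]$.*

The simplification comes from counting the unoriented edges that enter a vertex, instead of bounding cliques. This count controls the chromatic number directly, in any directed acyclic graph. So all four structural results drop out, as does the separate treatment of cliques. No restart is needed either. The whole proof of the $O(\log\log n)$ bound consists of Lemma 2.1, Lemma 3.1 and Theorem 3.2, each proved in a few lines. Section 3.2 supplies the term $\lceil\log\omega(\mathcal U)\rceil$, and Section 3.3 proves the lower bound.

The design itself, a random experiment followed by a colouring step, is that of [1]; our contribution is its analysis. The conversion of a colouring into experiments goes back to Cai [7], and greedy colouring is used on chordal graphs in [3]. The case distinction in Lemma 3.1 resembles one that Chickering [8, Lemma 2] uses to find a reversible arc. The lower bound uses the disjoint cliques proposed in [1]. Its original proof is in a part of the supplement to [1] that we have not seen, so we include a proof for completeness and claim no novelty for its method. We do not consider the separate result of [1] on Erdős–Rényi graphs.

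## 2 Background

We use the model of [1], in which faithfulness and causal sufficiency are assumed. This section states that model combinatorially. Its statistical justification is given in [9, 2, 6], and the proofs below use only the definitions.

### 2.1 Observational Equivalence

The *skeleton* of a directed graph is obtained by forgetting the directions of its arcs. A *$v$-structure* is a pair of arcs $a\to c\leftarrow b$ with $a$ and $b$ distinct and non-adjacent. Two directed acyclic graphs are *equivalent* if they have the same skeleton and the same $v$-structures. Observation tells the designer the equivalence class of $G$.

### 2.2 Experimental Design

An experiment $S\subseteq V$ has two *sides*, $S$ and $V\setminus S$. It *cuts* the edges that have one end on each side. At any stage, a directed acyclic graph is *compatible* if it is equivalent to $G$ and agrees with $G$ on every edge cut so far. An edge is *forced* if all compatible graphs direct it the same way, and is *open* otherwise. The designer can tell which edges are open, and has *recovered* $G$ when none are. The graph $\mathcal U$ has vertex set $V$ and consists of the edges that are open before the first experiment.

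For the analysis, number the vertices $1,\dots,n$ so that $u<v$ for every arc $u\to v$ of $G$. The designer does not know this numbering. We call $u$ an *open parent* of $v$ if $u\to v$ is an arc of $G$ whose edge is open.

The designer can finish at any stage with the following *colouring step*. Properly colour the graph of open edges with the minimum number $\chi$ of colours. Name the colours by distinct binary strings of length $\lceil\log\chi\rceil$. For each position in the strings, experiment on the set of vertices whose colour has a one there. The ends of an open edge differ in some position, so every open edge is cut and $G$ is recovered.

**Lemma 2.1.** *Let $t\ge0$ be an integer. If every vertex has fewer than $2^t$ open parents, then the colouring step uses at most $t$ experiments.*

*Proof.* Colour the graph of open edges greedily in the order $1,\dots,n$. When we reach a vertex, its coloured neighbours are exactly its open parents. Hence $\chi\le 2^t$. $\square$

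### 2.3 Randomization

A *randomized design* chooses each experiment using private coin tosses and the outcomes of earlier experiments. It continues until $G$ is recovered. An adversary who knows the design, but not the coin tosses, fixes $G$ in advance.

## 3 Randomized Experimental Design

### 3.1 The Upper Bound by Counting Parents

The key observation is that a single cut arc $w\to v$ forces the arcs into $v$ from all earlier parents.

**Lemma 3.1.** *Suppose $u$ is an open parent of $v$ after an experiment $S$. Then every parent $w\ge u$ of $v$ lies on the same side as $v$.*

*Proof.* The open edge $uv$ is not cut, so $u$ and $v$ lie on the same side. Suppose a parent $w>u$ of $v$ lies on the other side. If $u$ and $w$ are non-adjacent, then $u\to v\leftarrow w$ is a $v$-structure. If they are adjacent, then $u\to w\to v$ is a path of two cut arcs, and $v\to u$ would close a cycle. In both cases $u\to v$ is forced, a contradiction. $\square$

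**Theorem 3.2.** *Every causal graph on $n\ge2$ vertices can be recovered with at most $\lceil\log\log n\rceil+3$ experiments in expectation.*

*Proof.* Experiment on a uniformly random set $S\subseteq V$, and then apply the colouring step. Let $L$ be the number of experiments in that step.

If $v$ has at least $k$ open parents after the experiment $S$, then by Lemma 3.1 its $k$ highest-numbered parents all lie on the same side as $v$. These $k$ vertices do not depend on $S$, so this has probability at most $2^{-k}$. Lemma 2.1 and a union bound over $v$ give
$$\Pr[L>t]\le n\,2^{-2^t}\qquad (t=0,1,2,\dots).$$
Put $t_0=\lceil\log\log n\rceil$. For $t=t_0+j$ with $j\ge0$, the right side is at most $n^{1-2^j}\le 2^{-j}$. Therefore
$$\mathbb E[1+L]=1+\sum_{t\ge0}\Pr[L>t]\le 1+t_0+\sum_{j\ge0}2^{-j}=t_0+3.\qquad\square$$

### 3.2 The Bound in Terms of the Clique Number

The bound $\lceil\log\omega(\mathcal U)\rceil$ of [3] also follows by counting parents. The fact we need is a form of Chickering's triangle lemma [8, Lemma 3]. He derives it from his characterization of equivalence by sequences of arc reversals. We prove it directly, by reversing one clique.

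**Lemma 3.3.** *Before the first experiment, each vertex $v$ forms a clique of $\mathcal U$ together with its open parents.*

*Proof.* We may assume that $v=n$. Indeed, let $G'$ be the subgraph induced by $\{1,\dots,v\}$. A graph equivalent to $G$ restricts to one equivalent to $G'$. Conversely, a graph equivalent to $G'$ extends to one equivalent to $G$ when we append $v+1,\dots,n$ with their parents from $G$. So an edge of $G'$ is open for $G'$ exactly when it is open for $G$.

Let $a<b$ be open parents of $v$. They are adjacent, since an open edge lies in no $v$-structure. Suppose, for a contradiction, that $a\to b$ is forced. Take an equivalent graph $H$ containing $v\to a$. Let $P$ be the set of parents of $v$ in $H$, and let $Q$ consist of $v$ and its children in $H$. As $H$ contains $v\to a\to b$, both $a$ and $b$ belong to $Q$.

Take any $q\in Q\setminus\{v\}$. We have $q\to v$ in $G$ and $v\to q$ in $H$, so neither arc lies in a $v$-structure. This has two consequences.

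- In $G$, all neighbours of $v$ are its parents, so $q$ is adjacent to every other neighbour of $v$. Thus $Q$ is a clique and, by acyclicity, every vertex of $P$ is a parent of $q$ in $H$.
- In $H$, every parent of $q$ other than $v$ is adjacent to $v$, and so lies in $P\cup Q$.

Hence, in $H$, each vertex of the clique $Q$ has exactly $P$ as its set of parents outside $Q$.

Now reverse all arcs of $H$ inside $Q$. No directed path of $H$ leads from $Q$ to $P$, since it would close a cycle through $v$. So a path that leaves $Q$ never returns, and the reversal creates no cycle. Both before and after the reversal, a $v$-structure with its head in $Q$ has both tails in $P$, so the $v$-structures are unchanged. We have obtained an equivalent graph containing $b\to a$, a contradiction. $\square$

**Corollary 3.4.** *Theorem 1.1(a) holds.*

*Proof.* By Lemma 3.3, every vertex initially has fewer than $\omega(\mathcal U)$ open parents. By Lemma 2.1, the colouring step alone uses at most $\lceil\log\omega(\mathcal U)\rceil$ experiments. The designer knows $\mathcal U$, and so can choose between this design and that of Theorem 3.2 according to which guarantee is smaller. $\square$

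### 3.3 A Matching Lower Bound

Against a deterministic designer, the adversary of [2] keeps half of a clique unoriented at each experiment. We show that, among many small randomly ordered blocks, one is likely to behave in this way by chance.

**Theorem 3.5.** *Theorem 1.1(b) holds.*

*Proof.* Let the skeleton consist of $\lfloor n/\omega\rfloor$ disjoint cliques of size $\omega$, with any remaining vertices isolated. Its acyclic orientations have no $v$-structures, so they are all equivalent. Thus $\omega(\mathcal U)=\omega$, and at least one experiment is needed. We may therefore assume $\mu>5$.

Put $r=\lfloor\mu\rfloor-2$ and $k=2^r$, so that $k\le\omega$ and $16^k\le n$. Inside the cliques choose
$$m=\lfloor n/\omega\rfloor\,\lfloor\omega/k\rfloor\ge \frac{n}{4k}$$
disjoint *blocks* of $k$ vertices each. Fix an ordering of $V$ in which every block is an interval. Shuffle the blocks internally, uniformly and independently, and orient the skeleton along the resulting order to obtain $G$. By fixing the designer's coins and averaging (Yao's principle [10]), it suffices to bound the expected number of experiments that a deterministic design uses on this random $G$. If the design stops early, pad it with empty experiments, which we do not count.

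We expose the order gradually during the first $r-1$ experiments. After $i$ experiments there will be a family of disjoint *live* blocks of size $k/2^i$ with the following properties.

- Each live block occupies a known interval, and the positions of all other vertices have been exposed.
- No experiment so far has cut an edge inside a live block.
- Given everything exposed, the internal orders of the live blocks are uniform and independent.

Initially all $m$ blocks are live. By the first two properties, the exposed information determines all outcomes so far, and hence determines the next experiment $S$. In each live block $B$, of size $b$ say, choose by a fixed rule a set $B'$ of $b/2$ vertices on one side of $S$. If $B'$ occupies the first half of the interval of $B$, the block *survives*: replace it by $B'$ and expose the positions of $B\setminus B'$. Otherwise expose all of $B$ and discard it. The three properties are preserved.

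Whatever the history, the live blocks survive this step independently, each with probability exactly $1/\binom{b}{b/2}\ge2^{-b}$. So the number of live blocks after $r-1$ experiments is binomial with parameters $m$ and $p$, where
$$p\ge 2^{-(k+k/2+\dots+4)}\ge4^{-k}.$$
Since $mp\ge 4^{k-1}/k\ge k$, some block is still live with probability at least $1-e^{-k}$.

Such a block consists of two adjacent vertices that are consecutive in the order, and their edge has never been cut. Exchanging them reverses only this edge and gives a second compatible graph. In this event at least $r$ experiments are needed. The expected number of experiments is therefore at least
$$r(1-e^{-k})\ge r-1\ge\mu-4.\qquad\square$$

Since $\max[1,\mu-4]\ge\mu/5$, this is an $\Omega(\min[\log\log n,\log\omega])$ bound over the whole range of parameters. Together with Corollary 3.4, it shows that the optimal worst-case expected number of experiments lies between $\mu-4$ and $\mu+4$.
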